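# Recovering Bounded-Degree Carriers Without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden cell complex can be read from its boundary matrix once the cell basis is known. Zhang and Xu find that basis by diagonalizing a fingerprint operator with simple spectrum. We determine how much noise this step can be made to tolerate, for connected complexes with $n$ cells and bounded degree, a fingerprint of norm at most one, and an unknown orthogonal basis.

A guarantee that uses only the spectrum of the fingerprint is limited to operator-norm noise $O(1/n)$, and needs $\Omega(\sigma^2n^2)$ scans under Gaussian noise of variance $\sigma^2$. A fingerprint that separates nearby cells and is otherwise random does much better. On complexes with $d$-dimensional local volume growth, it permits exact polynomial-time recovery under adversarial noise of order $(\log\log n/\log n)^{1/d}$. For infinitely many $n$ we construct long thin complexes on which no fingerprint beats this order, even one chosen with full knowledge of the complex. Under Gaussian noise, a fingerprint with boundedly many values permits recovery from $O(1+\sigma^2n)$ scans. Order $\sigma^2n$ scans are necessary whenever a bounded edit of the complex changes boundedly many fingerprint values.

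## 1 Introduction

Discrete physical laws are written on a cell complex, called the carrier. Zhang and Xu (2026) propose to discover the carrier from anonymous matrices. Their first stage diagonalizes a self-adjoint fingerprint, rewrites a boundary observation in the eigenbasis, and thresholds the result. Their later stages depend on this one.

Their identification theorem assumes a simple fingerprint spectrum, and their perturbation analysis uses the smallest eigengap. For a fingerprint with values in $[-1,1]$, that gap is at most $2/(n-1)$. Their sample bound for topology, in a related model that includes an unknown material and calibration, is of order $n^2$ scans. We ask whether these scales belong to the problem or to the method. We treat the carrier stage alone, for connected carriers of bounded degree in an unknown orthogonal basis.

We make four contributions. (i) We show that the eigengap scale cannot be improved by a guarantee that depends only on the fingerprint's spectrum. (ii) For a fingerprint that separates nearby cells and is otherwise random, we raise the tolerance from $O(1/n)$ to order $(\log\log n/\log n)^{1/d}$ under $d$-dimensional volume growth. (iii) We construct carriers on which no fingerprint and no decoder improves that order. (iv) Under Gaussian noise we reduce the number of scans to order $n$, and prove a matching lower bound for fingerprints that respond locally to local edits.

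## 2 Related work and distinction

Shotgun assembly reconstructs a labeled graph from its neighborhoods. Mossel and Ross (2015) found the radius $(\log n)^{1/d}$ for randomly labeled lattices, and Ding and Liu (2022) found the sharp constant. We borrow two ideas from this line: random patterns of logarithmic size are unique, and there are few profiles of smaller patterns. In one dimension, strings with equal profiles were studied by Ukkonen (1992). Our decoder receives neither neighborhoods nor cells. It must build them from two perturbed matrices, and the noise determines how far it can see.

Traces of words determine a matrix tuple up to a change of orthonormal basis (Specht, 1940; Procesi, 1976). Grohe, Rattan and Seppelt (2022) develop versions for graphs, and Zhou et al. (2026) recover orthogonal gauge classes from loop products. Our target is a combinatorial object, with explicit dependence on dimension and noise. Fan et al. (2019) overcome small eigengaps in graph matching, where the hidden transformation is a permutation.

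Our main counterexample uses the gradual exchange of Berg (1975), applied simultaneously to all blocks of a mesh. A smaller one combines the switching matrix of Godsil and McKay (1982) with a parity gadget like that of Cai, Fürer and Immerman (1992). The Gaussian decoder removes bias with imaginary noise, following Stefanski (1989). The Gaussian lower bound combines the second-moment method for spiked matrices (Perry et al., 2018) with concentration for weakly coupled matrix integrals (Collins, Guionnet and Maurel-Segala, 2009).

## 3 Problem and noise thresholds

A *carrier* is a graded poset $X$ of $n$ cells with a boundary matrix $\partial\in\{0,\pm1\}^{X\times X}$, where $\partial_{xy}\ne0$ exactly when $y$ covers $x$. Its Hasse graph is assumed connected, with maximum degree at most a constant $\Delta\ge2$. Distances refer to this graph, and $\operatorname{vol}(x,r)$ counts the cells within distance $r$ of $x$.

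A *fingerprint* is a map $f:X\to[-1,1]$, and $D=\operatorname{diag}(f)$. The noiseless record is
$$(QDQ^{\mathsf T},\;Q\partial Q^{\mathsf T}),$$
with $Q$ an unknown orthogonal matrix. To *recover* $X$ is to output its poset up to isomorphism.

We consider two kinds of noise. In an *$\eta$-record*, each matrix has an arbitrary additive error of operator norm at most $\eta$. In a *Gaussian scan*, each entry of each matrix has an independent $\mathcal N(0,\sigma^2)$ error. Running times count arithmetic operations and eigendecompositions.

Our upper bounds use the following fingerprints. Put $q_0=\Delta^2+1$. Choose any *coloring* $a:X\to[q_0]$ that distinguishes cells at distance one or two. A greedy choice always works. Then draw independent uniform *marks* $b(x)\in[q]$ and set
$$f(x)=\frac1{q_0}\Big(a(x)-1+\frac{b(x)}{2q}\Big).$$
We call $f$ a *local fingerprint with $q$ marks*, and $(a(x),b(x))$ the *label* of $x$. The decoder knows $\Delta$ and $q$, but not the labels of the cells.

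For an integer $d\ge1$, put
$$r_n=\Big(\frac{\log n}{\log\log n}\Big)^{1/d}.$$
Let $\mathcal X_n(d,c_0,\Delta)$ be the class of carriers with $\operatorname{vol}(x,r)\ge c_0r^d$ for all cells $x$ and all integers $1\le r\le r_n$. For $d=1$ and $c_0=1$, this includes every carrier.

**Theorem 1 (Sharp tolerance to bounded noise).**

(a) *Fix $d,c_0,\Delta$. There are $c>0$ and a polynomial-time decoder with the following property for large $n$. Give any $X\in\mathcal X_n(d,c_0,\Delta)$ a local fingerprint with $\lfloor r_n\rfloor$ marks. With probability at least $1-n^{-2}$ over the marks, the decoder recovers $X$ from every $\eta$-record with $\eta\le c/r_n$.*

(b) *For every $d$ there are $c_0,\Delta,C$ such that the following holds for infinitely many $n$. Assign an arbitrary fingerprint to each carrier in $\mathcal X_n(d,c_0,\Delta)$. Then two nonisomorphic carriers have a common $\eta$-record with $\eta=C/r_n$. For $d\ge2$, both are polyhedral meshes of a $d$-ball.*

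In part (b), the fingerprint may be designed specifically to encode its own carrier. The meshes used there are long and thin. On full grids the same barrier holds for fingerprints fixed before a local edit.

**Proposition 2 (Full grids).** *Let $d\ge2$, and let $f$ be any fingerprint on the cubical grid $[0,N]^d$. Obtain $X_\kappa$ by subdividing the unit cube $\kappa$ from its center. Keep $f$ on the old cells and give the new cells arbitrary values in $[-1,1]$. For large $N$, two nonisomorphic carriers $X_\kappa,X_{\kappa'}$ have a common $\eta$-record with $\eta=C_d/r_n$, where $n$ is their number of cells.*

Averaging $T$ Gaussian scans leaves noise of operator norm about $\sigma\sqrt{n/T}$. Theorem 1 therefore gives recovery from order $\sigma^2nr_n^2$ scans. A different decoder removes the factor $r_n^2$.

**Theorem 3 (Linear Gaussian scan complexity).**

(a) *For each $\Delta$ there are constants $q,C$ and a polynomial-time decoder with the following property for large $n$. Give any carrier a local fingerprint with $q$ marks. For every $Q$, the decoder recovers the carrier from $T\ge C(1+\sigma^2n)$ scans, with probability at least $1-1/n$ over marks and noise.*

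(b) *For each $\Delta,k$ there is $c>0$ with the following property for large $n$. Take two nonisomorphic carriers on the same cells, with any fingerprints. Suppose their matrices $D$ and $\partial$ agree outside a common $k\times k$ principal submatrix. Then every decoder using $T\le c\sigma^2n$ scans fails with probability at least $1/3$ on one of them, for some $Q$.*

### 3.1 Why the placement of values matters

**Proposition 4 (The spectral barrier).** *Let $n\ge24$ and take any $n$ numbers in $[-1,1]$. There are two nonisomorphic carriers of degree at most $6$, with fingerprints having exactly these values, whose noiseless records in suitable bases are at Frobenius distance at most $12/(n-3)$. Hence a guarantee that depends only on the fingerprint's spectrum tolerates only $\eta=O(1/n)$, and needs $\Omega(\sigma^2n^2)$ scans for success probability $2/3$.*

Some hypothesis on where the values sit is therefore necessary. Theorems 1 and 3 show that local separation and random marks suffice, although almost all eigenvalues are then repeated.

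The two carriers in Proposition 4 differ on a bounded set of cells. They can be given local fingerprints that agree outside this set, by using the same marks and recoloring the set greedily. Thus, for $\Delta\ge6$, the lower bound of Theorem 3(b) applies within the setting of Theorem 3(a).

## 4 Blind recovery procedure

Both decoders use walks in place of eigenvectors of $D$. We describe them in the cell basis. They commute with orthogonal changes of basis and both noise models are invariant, so we may take $Q=I$.

Put $A=\partial+\partial^{\mathsf T}$. Let $P_a$ project onto the cells of color $a$, and $P_\lambda$ onto those of label $\lambda$. The matrix $P_{a'}AP_a$ moves a cell of color $a$, up to sign, to its neighbor of color $a'$, if there is one.

**Bounded noise.** In the first stage, we symmetrize the noisy fingerprint and round its eigenvalues to the nearest possible values. This gives estimates of $P_a$ and $P_\lambda$. The noisy boundary $\widehat B$ gives $\widehat A=\widehat B+\widehat B^{\mathsf T}$.

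In the second stage, we enumerate *tests*. A test is a rooted tree with $m$ vertices and depth at most $R$, with a label $\lambda_u$ on each vertex $u$. Appendix A.2 specifies $m$ and $R$. If $a_0,\dots,a_j$ are the colors on the path from the root to $u$, put
$$H_u=(P_{a_j}AP_{a_{j-1}})\cdots(P_{a_1}AP_{a_0})P_{a_0},\qquad
M=\frac1m\sum_uH_u^{\mathsf T}P_{\lambda_u}H_u. \tag{1}$$
We compute $\widehat M$ from the estimates. If its two largest eigenvalues differ by at least $1/2$, we keep its top unit eigenvector.

In the last stage, we select a maximal set of kept vectors whose pairwise inner products have modulus below $1/2$. We round the matrix elements of $\widehat B$ between these vectors to integers.

**Gaussian noise.** In the first stage, we split the scans into eight equal groups. Two group means $\bar Y,\bar Y'$ of the same matrix give the complex estimate
$$\tfrac12(\bar Y+\bar Y')+\tfrac i2(\bar Y-\bar Y').$$
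Its error is $sG$, where $s=\sigma/\sqrt{\lfloor T/8\rfloor}$ and $G$ has independent standard complex Gaussian entries. We form two independent *batches*. Each consists of independent estimates of $D$, $\partial$ and $\partial^{\mathsf T}$.

In the second stage, we enumerate label sequences $\gamma=(\lambda_0,\dots,\lambda_L)$, with $L=\lfloor\frac12\log_\Delta n\rfloor$. Let $\bar\gamma$ be the reversed sequence, and put
$$V_j=P_{\lambda_j}AP_{\lambda_{j-1}},\qquad W_\gamma=V_L\cdots V_1,\qquad \Pi_\gamma=W_{\bar\gamma}W_\gamma .$$
Each $P_\lambda$ is a fixed Lagrange polynomial in $D$. These matrices are therefore polynomials in $D,\partial,\partial^{\mathsf T}$. A hat denotes evaluation on the first batch, and a tilde on the second. We compute
$$h(\gamma,\gamma')=\operatorname{tr}\big(\widehat\Pi_\gamma\widetilde\Pi_{\gamma'}\big),\qquad
g(\gamma,\gamma')=\operatorname{tr}\big(\widehat\Pi_\gamma\,\widetilde\partial\,\widetilde\Pi_{\gamma'}\widetilde{\partial^{\mathsf T}}\big).$$
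We keep $\gamma$ if $\|\widehat\Pi_\gamma\|_F\le n^{1/5}$ and $|h(\gamma,\gamma)-1|<1/4$.

In the last stage, we identify two kept sequences when $h$ rounds to one. The classes are the cells, and $\gamma'$ covers $\gamma$ when $g(\gamma,\gamma')$ rounds to one.

## 5 Discussion

The two noise models differ for a structural reason. An adversary can rotate one region into a similar region a little at each step, so errors add along a walk. Gaussian errors point mostly toward cells with the wrong labels, and later steps filter them out.

The results have limits. A local fingerprint must be supplied by a mechanism with local access to the carrier, and we do not recover the material or the calibration. On full grids, our lower bound does not cover fingerprints redesigned globally for each carrier. The Gaussian lower bound has the same restriction. The constants and running-time exponents are large, and we make no claim of practical efficiency.

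## 6 Conclusion

For connected bounded-degree carriers in an unknown orthogonal basis, the eigengap is the true limit only for guarantees that ignore the placement of fingerprint values. With local fingerprints, the tolerance under $d$-dimensional volume growth has order $(\log\log n/\log n)^{1/d}$, and no design improves this order over the whole class. Under Gaussian noise, local fingerprints need and suffice with a number of scans linear in $n$.

## A Proof details

Throughout, $\|\cdot\|$ is the operator norm and $n$ is large. Constants may change from line to line, and depend only on the fixed parameters of the statement being proved.

### A.1 Transport and collisions

A cell has at most one neighbor of each color. Hence $P_{a'}AP_a$ is a *signed partial permutation*: each row and column has at most one nonzero entry, equal to $\pm1$. Products of such matrices have the same form.

It follows that a color sequence can be followed from a given cell in at most one way. Walks that follow the same sequence from different cells never occupy the same cell at the same time. These walks do not depend on the marks.

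**Lemma 5.** *Let $x_1,\dots,x_k$ be distinct cells, and fix cells $y_j\ne x_j$. Then $\Pr\{b(x_j)=b(y_j)\text{ for all }j\}\le q^{-k/2}$.*

*Proof.* The edges $x_jy_j$ form a graph on at least $k$ vertices, none isolated. A component with $v\ge2$ vertices has constant marks with probability $q^{-(v-1)}\le q^{-v/2}$. Different components are independent. ∎

### A.2 Proof of Theorem 1(a)

**Parameters.** Put $r=q=\lfloor r_n\rfloor$ and $m=\lceil64\log n/\log q\rceil$. Then $m=O(r^d)$, so $K=\lceil m/(c_0r^d)\rceil$ is bounded. Set $R=K(2r+1)$.

Every ball of radius $R$ has at least $m$ cells. Indeed, either it is all of $X$, or its center starts a geodesic of length $R$. In the second case it contains $K$ disjoint balls of radius $r$ centered on that geodesic.

There are at most $(4q_0q)^m=n^{O(1)}$ tests.

**Noiseless tests.** Each summand in (1) is a coordinate projection. Thus $M$ is diagonal for every test. The entry $M_{yy}$ is the fraction of vertices $u$ for which the color sequence of $u$ can be followed from $y$ and ends at label $\lambda_u$.

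For a cell $x$, take the first $m$ cells of a breadth-first tree rooted at $x$, chosen independently of the marks. Give them their true labels. This test has $M_{xx}=1$.

Let $y\ne x$. The walk from $y$ with the color sequence of $u$, if it exists, ends at a cell other than $u$. By Lemma 5 and a union bound over subsets of the tree,
$$\Pr\{M_{yy}\ge1/4\}\le2^mq^{-m/8}\le q^{-m/16}\le n^{-4},$$
since $q\ge2^{16}$ for large $n$. With probability at least $1-n^{-2}$, every cell therefore has a test whose top eigenvector is that cell, with gap at least $3/4$.

**Perturbation.** We use the following form of the Davis–Kahan theorem. Suppose the eigenvalues of a symmetric matrix in an interval are at distance at least $\delta$ from the others. A symmetric perturbation of norm $\eta\le\delta/4$ moves their spectral projection by at most $C\eta/\delta$.

Colors are separated by $1/(2q_0)$, and labels by $1/(2q_0q)$. Hence
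$$\|\widehat P_a-P_a\|\le C\eta,\qquad \|\widehat P_\lambda-P_\lambda\|\le Cq\eta .$$
The factors of $H_u$ are contractions, so $\|\widehat H_u-H_u\|\le(1+C\eta)^{R+1}-1$. The less accurate projection $\widehat P_{\lambda_u}$ occurs only once in each summand of (1). Therefore, for every test,
$$\|\widehat M-M\|\le\epsilon:=C(R+q)\eta .$$
Taking $c$ small makes $\epsilon$ as small as we wish.

If a test is kept, the diagonal matrix $M$ has top gap at least $1/2-2\epsilon$. The kept vector is then within $C\epsilon$ of $\pm e_x$ for some cell $x$. The test built for each cell is kept, since $3/4-2\epsilon\ge1/2$.

The last stage thus selects exactly one vector per cell. Its matrix elements are within $C\epsilon+\eta<1/2$ of those of $\partial$, up to reorientation of cells. Rounding recovers the cover relation. ∎

### A.3 Proofs of Theorem 1(b) and Proposition 2

**The family.** For large $N$, put
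$$\ell=\big\lfloor c'(\log N/\log\log N)^{1/d}\big\rfloor,$$
with $c'=c'(d)$ small. Take the cubical grid $[0,N\ell]\times[0,\ell]^{d-1}$, with translation-invariant orientations.

*Layer* $i$ consists of the cells whose first coordinate is $\{i\}$ or $(i,i+1)$. *Block* $j$, for $0\le j<N$, consists of layers $j\ell,\dots,j\ell+\ell-1$. Layer $N\ell$ is the *cap*.

Store one bit in block $j$ by choosing $i\in\{j\ell+2,\,j\ell+3\}$. For $d\ge2$, subdivide $[i,i+1]\times[0,1]^{d-1}$ from its center. For $d=1$, attach a pendant edge at $i$. Assign the new cells to layer $i$. Incidences join equal or adjacent layers, and those between consecutive blocks do not depend on the bits.

These $2^N$ carriers have degree bounded in terms of $d$. They have a common number of cells $n=\Theta(N\ell^d)$, so $\ell\asymp r_n$. Counting grid vertices gives $\operatorname{vol}(x,r)\ge c_d\min(r,\ell)^d$. They therefore lie in $\mathcal X_n(d,c_0,\Delta)$ for suitable $c_0,\Delta$.

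Each isomorphism class contains at most $2^dd!$ of them. For $d\ge2$, the centers are exactly the vertices that lie in no top cell with $2^d$ vertices. An isomorphism therefore restricts to an automorphism of the grid graph, which carries subdivided cubes to subdivided cubes. The grid graph has at most $2^dd!$ automorphisms. For $d=1$, the original path is the unique longest path, and the same argument applies.

**Signatures.** Fix the fingerprints, and round their values to multiples of $1/\ell$. The *symbol* $\tau_j$ of block $j$ records its bit and its rounded values. Let $\tau_{-1}$ be a special start symbol. Let $\tau_N$ record the rounded values on the cap, using a separate alphabet.

The number of possible symbols is
$$\Theta\le1+3(2\ell+1)^{C_d\ell^d}\le N^{1/4},$$
if $c'$ is small. Fix a total order on symbols.

The blocks with a given symbol $\tau$ can be ordered in two ways. One sorts by the preceding symbol and then by position. The other sorts by the following symbol and then by position. Let $\varepsilon_\tau$ be the sign of the permutation relating these orders.

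The *signature* of a carrier consists of all the signs $\varepsilon_\tau$ and the number of occurrences of each consecutive pair $(\tau_j,\tau_{j+1})$. There are at most
$$(N+2)^{\Theta^2}2^\Theta<\frac{2^N}{2^dd!}$$
signatures. Hence two nonisomorphic carriers $X,X'$ have the same signature.

**Gradual exchange.** Let $\phi$ be the bijection of $\{-1,\dots,N-1\}$ that sends the $k$-th occurrence of each consecutive pair in $X$ to its $k$-th occurrence in $X'$. Define
$$\alpha(j)=\phi(j-1)+1,\qquad \beta(j)=\phi(j).$$
Both maps send blocks to blocks with the same symbol, and $\alpha$ fixes the cap. Moreover,
$$\alpha(j+1)=\beta(j)+1. \tag{2}$$

Let $\alpha_\tau,\beta_\tau$ be their permutation matrices on blocks with symbol $\tau$. The first preserves the first ordering above, and the second preserves the second. Since the signs $\varepsilon_\tau$ agree, $\alpha_\tau^{-1}\beta_\tau$ has determinant one. It therefore equals $e^{\Xi_\tau}$ for a real skew matrix with $\|\Xi_\tau\|\le\pi$. Put $O_\tau(u)=\alpha_\tau e^{u\Xi_\tau}$.

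Define an orthogonal map $U:\mathbb R^X\to\mathbb R^{X'}$ as follows. Take a cell $z$ in layer $i\in\{0,\dots,\ell-1\}$ of a block with symbol $\tau$. On the span of its copies in all such blocks, let $U$ act by $O_\tau(i/(\ell-1))$. On the cap, let $U$ be the identity.

This map intertwines the rounded fingerprints exactly. Thus $\|UDU^{\mathsf T}-D'\|\le1/\ell$.

On last layers $U$ is the permutation $\beta$, and on first layers it is $\alpha$. By (2), it exactly intertwines the incidences between consecutive blocks, including those with the cap.

An incidence between cells $z,z'$ inside a block contributes to $U\partial-\partial'U$ the matrix block
$$\pm\big(O_\tau(u)-O_\tau(u')\big),\qquad |u-u'|\le\frac1{\ell-1}.$$
Each block row and block column contains at most $\Delta$ such terms. The Schur test gives
$$\|U\partial U^{\mathsf T}-\partial'\|\le\frac{\pi\Delta}{\ell-1}.$$
Hence $(D',\partial')$ is an $O(1/\ell)$-record of both carriers. This proves Theorem 1(b). ∎

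**Full grids.** Choose $\ell$ as above. Pack $\lfloor N/(2\ell+2)\rfloor^d$ disjoint closed boxes of side $2\ell+1$ into the grid. The symbol of a box records the rounded values of $f$ on it, together with the rounded values assigned to the new cells when its central cube is subdivided.

For small $c'$ there are at most $N^{1/4}$ symbols, so more than $2^dd!$ boxes share one. By the automorphism count, two of them have central cubes $\kappa,\kappa'$ with $X_\kappa\not\cong X_{\kappa'}$.

Let $z$ be a cell of the first box outside the open central cube, and let $z'$ be its translate in the second box. Let $\rho(z)\in[0,\ell]$ be the $\ell^\infty$ distance from the barycenter of $z$ to $\kappa$. Rotate the plane of $e_z,e_{z'}$ by the angle $\frac\pi2(1-\rho(z)/\ell)$. Exchange the contents of the two open central cubes, with the signs of a quarter turn. Fix all other cells.

The resulting orthogonal map intertwines the rounded fingerprints. The angle vanishes on the boundaries of the boxes, equals $\pi/2$ on the central cubes, and changes by $O(1/\ell)$ across each incidence. The Schur test again bounds the boundary error by $O(1/\ell)=O(1/r_n)$. This proves Proposition 2. ∎

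### A.4 Proof of Theorem 3(a)

Take $q=16\Delta^{40}$ and put $\nu=s\sqrt n$. By increasing the constant in the scan budget, we may assume that $\nu$ is below any fixed positive constant. There are $n^{O(1)}$ label sequences.

Since $W_{\bar\gamma}=W_\gamma^{\mathsf T}$, the matrix $\Pi_\gamma$ is the coordinate projection onto the set $S_\gamma$ of cells from which $\gamma$ can be followed.

**Lemma 6.** *Let $F$ be a product of at most $2L$ steps $P_{\lambda'}AP_\lambda$ and at most two factors $\partial$ or $\partial^{\mathsf T}$. Let $Z$ be a fixed complex matrix. For small $\nu$, with probability $1-n^{-\Omega(\log n)}$,*
$$|\operatorname{tr}Z(\widehat F-F)|\le n^{-2/5}\|Z\|_F,\qquad \|\widehat F\|\le n^{1/10},\qquad \|\widehat F\|_F\le\mathbb E\|\widehat F\|_F+1 .$$

*Proof.* The matrix $\widehat F$ is a polynomial in the complex Gaussian entries, with no conjugates. Phase invariance gives $\mathbb E\widehat F=F$.

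Let $G_1,G_2,G_3$ be the noise matrices of the batch, and put $\mu=s\max_i\|G_i\|$. Each noisy step is a fixed polynomial whose noiseless value is a contraction. So it has norm at most $e^{C\mu}$, and its derivative in the $G_i$, measured in Frobenius norms, is at most $Cse^{C\mu}$. With $\Lambda=CLe^{CL\mu}$, we obtain
$$\|\widehat F\|\le\Lambda,\qquad \|\mathrm d\widehat F\|_F\le s\Lambda\,\|\mathrm dG\|_F .$$

The function $\mu$ is $s$-Lipschitz and has mean at most $C\nu$. Gaussian concentration gives $\mathbb Ee^{u\mu}\le e^{Cu\nu+u^2s^2/2}$. For $p=\lceil\log n\rceil$ and small $\nu$, it follows that $\|\Lambda\|_{L^p}\le n^{1/30}$.

For a locally Lipschitz function $\psi$ of a standard Gaussian vector, the Maurey–Pisier inequality (Pisier, 1986) states that
$$\|\psi-\mathbb E\psi\|_{L^p}\le C\sqrt p\,\big\||\nabla\psi|\big\|_{L^p}.$$
Apply it to the real and imaginary parts of $\operatorname{tr}Z\widehat F$, and to $\|\widehat F\|_F$. The centered $L^p$ norms are at most $n^{-9/20}\|Z\|_F$ and $n^{-9/20}$. Markov's inequality gives all three claims. ∎

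**Kept sequences are correct.** Apply Lemma 6 to the second batch, conditionally on the first, with $Z=\widehat\Pi_\gamma$. Then apply it to the first batch, with $Z=\Pi_{\gamma'}$ or $Z=\partial\Pi_{\gamma'}\partial^{\mathsf T}$. A union bound covers all pairs of sequences.

Whenever $\|\widehat\Pi_\gamma\|_F\le n^{1/5}$, we find that $h(\gamma,\gamma')$ and $g(\gamma,\gamma')$ are within
$$n^{-1/5}+\Delta^2n^{-2/5}|S_{\gamma'}|^{1/2}$$
of, respectively,
$$|S_\gamma\cap S_{\gamma'}|\qquad\text{and}\qquad\sum_{x\in S_\gamma,\;y\in S_{\gamma'}}\partial_{xy}^2 .$$
Such a sequence is therefore kept exactly when $|S_\gamma|=1$. Identities and covers among kept sequences are decoded correctly.

It remains to find, for each cell $x$, a sequence with $S_\gamma=\{x\}$ and $\|\widehat\Pi_\gamma\|_F\le n^{1/5}$.

**Lemma 7.** *Let $U_0,\dots,U_k$ be fixed contractions, with $(k+1)^2\le\sqrt n/2$. Let each $G^{(j)}$ be one of $G_1,G_2,G_3$. Then*
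$$\mathbb E\big\|U_kG^{(k)}U_{k-1}\cdots G^{(1)}U_0\big\|_F^2\le\prod_{j=0}^k\|U_j\|_F^2+2(k+1)^4n^k .$$

*Proof.* Wick's formula gives a sum over permutations $\pi$ of $[k]$ that pair each Gaussian factor with a conjugate of the same matrix. Set $\pi(0)=0$ and $\pi(k+1)=k+1$.

In the term for $\pi$, the matrix $U_j$ shares its column index with $\overline U_{\pi(j)}$, and its row index with $\overline U_{\pi(j+1)-1}$. The term is thus a product of traces of contractions, one for each cycle of the permutation
$$j\mapsto\pi^{-1}\big(\pi(j+1)-1\big)$$
of $\{0,\dots,k\}$. For $\pi=\mathrm{id}$, the term equals $\prod_j\|U_j\|_F^2$.

For any other $\pi$, there are $e\ge2$ indices with $\pi(j+1)\ne\pi(j)+1$. These are the points that the permutation above does not fix, so it has at most $k+1-e/2$ cycles. The indices and the corresponding values $\pi(j+1)$ determine $\pi$, so there are at most $(k+1)^{2e}$ choices. The total contribution is at most
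$$n^{k+1}\sum_{e\ge2}\Big(\frac{(k+1)^2}{\sqrt n}\Big)^e\le2(k+1)^4n^k. \qquad∎$$

**Every cell has a kept sequence.** Fewer than $\Delta^L<n$ cells lie within distance $L-1$ of $x$. Hence $x$ starts a geodesic $x_0,\dots,x_L$, which we choose independently of the marks. Let $\gamma$ be its label sequence.

For $J\subseteq[L]$, split $[L]\setminus J$ into maximal intervals $I$, called *runs*. A run $\{u+1,\dots,v\}$ covers the cells $x_u,\dots,x_v$. Different runs cover disjoint sets of cells.

Let $N_I$ count the cells other than $x_u$ from which the labels of $x_u,\dots,x_v$ can be followed. The product of the steps in $I$ has squared Frobenius norm $1+N_I\le n$.

Expand $\prod_IN_I$ as a sum over starting cells, one for each run. Each choice requires equal marks on pairs as in Lemma 5, with at least $L-|J|$ distinct cells $x_j$. Thus
$$\mathbb E\prod_I\frac{N_I}n\le q^{-(L-|J|)/2}.$$
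Put $\theta=q^{-1/4}$ and
$$\Sigma_x=\sqrt n\sum_{J\subseteq[L]}\theta^{|J|}\prod_I\sqrt{N_I/n}.$$
Jensen's inequality and the choice of $q$ give
$$\mathbb E\Sigma_x\le\sqrt n\,(2\theta)^L=\sqrt n\,\Delta^{-10L}\le n^{-3}.$$
With probability at least $1-n^{-2}$, we have $\Sigma_x<1$ for all $x$. Fix such marks. The term $J=\emptyset$ shows that $S_\gamma=\{x\}$.

Now expand $\widehat W_\gamma$ according to the set $J$ of steps at which the error $\widehat V_j-V_j$ is used. Each error is a linear combination of boundedly many monomials, with bounded coefficients. Each monomial is a product of contractions and at least one factor $sG_i$.

A resulting term of $\widehat W_\gamma$ has the form in Lemma 7, multiplied by $s^k$, with $|J|\le k\le CL$. Each run lies inside one $U_j$, and different runs lie in different $U_j$. Every other $U_j$ has Frobenius norm at most $\sqrt n$. Lemma 7 therefore gives
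$$\mathbb E\|\widehat W_\gamma\|_F\le\sum_J(C\nu)^{|J|}\Big(\sqrt n\prod_I\sqrt{\frac{1+N_I}n}+CL^2\Big).$$

All the factors in the product lie in $[0,1]$. Replacing $1+N_I$ by $N_I$ changes each of them by at most $n^{-1/2}$, and so changes the product by at most $Ln^{-1/2}$. For small $\nu$, in particular with $C\nu\le\theta$, we conclude that
$$\mathbb E\|\widehat W_\gamma\|_F\le\Sigma_x+CL^2(1+C\nu)^L\le n^{1/20}.$$
By Lemma 6, with probability $1-n^{-\Omega(\log n)}$,
$$\|\widehat\Pi_\gamma\|_F\le\|\widehat W_{\bar\gamma}\|\,\|\widehat W_\gamma\|_F\le n^{1/5}.$$
A union bound over $x$ completes the proof. ∎

### A.5 Proof of Theorem 3(b)

Give $Q$ the Haar distribution on $SO(n)$. We show that the law of the data under either carrier is within total variation $1/6$ of a common reference law. The theorem then follows from two-point testing.

**Splitting the observation.** Let $K$ index the exceptional submatrix, enlarged if necessary so that $|K|\ge2$. Zero the rows and columns indexed by $K$ in $(D,\partial)$. This gives a pair $M$ common to both carriers, with components of norm at most $\Delta$.

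Each original pair is $M+E$. Here $E$ is supported on $K'\times K'$, where $K'$ consists of $K$ and its neighbors. Both $|K'|$ and $\|E\|_F^2$ are at most $k'=(\Delta+1)\max(k,2)$.

The mean of the scans is a sufficient statistic. Adding noise cannot increase total variation, so we may assume that its entries have variance $2t/n$, where $t=1/(2c)$. It then has the law of $Y+Y'$, where
$$Y=QMQ^{\mathsf T}+\sqrt{t/n}\,G,\qquad Y'=QEQ^{\mathsf T}+\sqrt{t/n}\,G',$$
and $G,G'$ are independent pairs of standard real Gaussian matrices. Reveal $Y$ and $Y'$ separately. The reference law is the one with $E=0$. It has the same marginal for $Y$.

**The posterior is concentrated.** Given $Y$, the density of $Q$ is proportional to $\exp(\frac nt\langle QMQ^{\mathsf T},Y\rangle)$. With probability $1-o(1)$, both components of $Y$ have norm at most $\Delta+3\sqrt t$. Fix such a $Y$.

Along a geodesic $Qe^{u\Xi}$, with $\Xi$ skew and $\|\Xi\|_F=1$, the second derivative of the exponent has modulus
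$$\frac nt\Big|\big\langle[\Xi,M],[\Xi,Q^{\mathsf T}YQ]\big\rangle\Big|\le\frac{8n\Delta(\Delta+3\sqrt t)}t\le\frac n{16},$$
once $t$ is large.

In the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$. The Bakry–Émery criterion and Herbst's argument give the following (Bakry and Émery, 1985; Anderson et al., 2010). If a density $e^{-\Phi}$ satisfies $\mathrm{Ric}+\mathrm{Hess}\,\Phi\ge\rho>0$, then every 1-Lipschitz function $\psi$ satisfies $\mathbb Ee^{u(\psi-\mathbb E\psi)}\le e^{u^2/(2\rho)}$. Here we may take $\rho=n/8$.

Apply this to $\psi(Q)=\langle Qe_x,v\rangle$, for a cell $x$ and a unit vector $v$. Every diagonal sign matrix that is constant outside $K$ commutes with $M$. Since $|K|\ge2$, one of them has determinant one and reverses $e_x$. Right multiplication by it preserves the posterior, so $\mathbb E\psi=0$. Integrating the sub-Gaussian bound over a Gaussian $u$ gives
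$$\mathbb Ee^{\xi\psi^2}\le(1-16\xi/n)^{-1/2},\qquad 0\le\xi<n/16. \tag{3}$$

**The second moment.** Let $Q,Q'$ be independent draws from the posterior. The conditional $\chi^2$ divergence of $Y'$ from pure noise satisfies
$$1+\chi^2=\mathbb E\exp\Big(\frac nt\langle QEQ^{\mathsf T},Q'EQ'^{\mathsf T}\rangle\Big)
\le\mathbb E\exp\Big(\frac{nk'}t\sum_{x,y\in K'}\langle Qe_x,Q'e_y\rangle^2\Big).$$
Use convexity over the at most $k'^2$ terms, and apply (3) conditionally on $Q'$. This yields
$$1+\chi^2\le(1-16k'^3/t)^{-1/2}.$$
The total variation from the reference law is at most $\frac12\sqrt{\chi^2}+o(1)$. It is below $1/6$ when $c$ is small. ∎

### A.6 Proof of Proposition 4

Take vertices $v_1,v_2,v_3$, indexed cyclically. Join $v_i$ to $v_{i+1}$ by two oriented paths: a single edge $p_i^0$ and a two-edge path $p_i^1$. For $\omega\in\{0,1\}^3$, the chain $z_\omega=\sum_ip_i^{\omega_i}$ is a simple cycle of length $3+|\omega|$.

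Form $X_0$ by attaching four faces along the cycles with $|\omega|$ even. Form $X_1$ using the complementary cycles $z_{\bar\omega}$. The face sizes are $3,5,5,5$ in $X_0$ and $6,4,4,4$ in $X_1$, so the carriers are not isomorphic. Each has 19 cells. Attach the same path or cycle at $v_1$ to reach $n$ cells. All degrees are at most $6$.

Each path $p_i^j$ occurs in exactly two even cycles. Hence
$$z_{\bar\omega}=\tfrac12\sum_{|\omega'|\text{ even}}z_{\omega'}-z_\omega .$$
Let $U$ equal $\frac12\mathbf 1\mathbf 1^{\mathsf T}-I$ on the four faces, and the identity elsewhere. It is symmetric and orthogonal. The display says that $\partial_1=\partial_0U$. The faces are maximal cells, so $U\partial_1=\partial_1$. Therefore $\partial_1=U\partial_0U^{\mathsf T}$.

Among $n$ numbers in $[-1,1]$, some four lie in an interval of length $6/(n-3)$. Place these on the faces, and place the other values in the same way on both carriers. Since $U$ commutes with any diagonal matrix that is constant on the faces,
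$$\|UDU^{\mathsf T}-D\|_F\le\frac{12}{n-3}.$$

The pair $(UDU^{\mathsf T},\partial_1)$ is a record of $X_0$, and $(D,\partial_1)$ is a record of $X_1$. This proves the distance bound and the limit on $\eta$. The relative entropy between their $T$-scan laws is at most $72T/(\sigma^2(n-3)^2)$. Pinsker's inequality then gives $T=\Omega(\sigma^2n^2)$. ∎
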